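# Randomized Global Exponential Stabilization of Strict-Feedback Systems Whose Control Gains Are Only Nonzero Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum-type adaptive designs assume that the unknown control coefficient keeps its sign and stays away from zero. We show that both assumptions can be dropped. We consider strict-feedback systems with exactly measured state, bounded parameters, and locally Lipschitz regressors that vanish at the origin. Every control coefficient, actual or virtual, may be any locally bounded measurable function of time that is nonzero (for vector inputs, invertible) almost everywhere. In particular, it may change sign in every time interval. One randomized controller, which knows neither the regressors nor any bound, makes all these plants globally exponentially stable in probability. With probability one, the state and input are bounded and vanish after a prescribed time. We also determine exactly what must be known about the zero set of a coefficient when the bounded parameters may depend on the input. For a shift-invariant family of possible zero sets, a controller exists if and only if every member has measure zero. In the same setting, no deterministic controller succeeds.

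## I. Introduction

Adaptive backstepping [2] stabilizes strict-feedback systems with unknown constant parameters. The congelation of variables method [3] extends it to rapidly varying parameters. It splits each parameter into an unknown constant, which is estimated, and a fluctuation of known radius, which is dominated.

An unknown control direction is usually handled by a Nussbaum function [4]. Time-varying coefficients were treated in [5], and [6] identified the enhanced Nussbaum functions suited to them. Ye, Wu, Zhao and Song [1] combined these functions with congelation and an exponential scaling of the state, and obtained global exponential convergence without persistent excitation. In all these designs the coefficient has one sign for all time and is bounded away from zero. The recent design [7] admits coefficients with arbitrary unknown bounds, but each must have a positive infimum. The recent design [8] treats a state-dependent gain of unknown sign and needs known nonlinearities.

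Much less is known when a coefficient reverses or vanishes. Kaloust and Qu [9] obtained ultimate boundedness for first-order plants with a smoothly varying direction. Extremum seeking [10] tolerates reversals under an excitation condition and gives semiglobal practical stability. For linear plants, persistently exciting coefficients have been studied when they are nonnegative [11], or smooth and known [12]. Stabilization by white noise [13] is insensitive to the sign, but its input is not a function of time. To our knowledge, no published result gives global stabilization of uncertain nonlinear plants whose coefficients are merely measurable and may change sign in every interval.

We ask how much has to be known about a time-varying control gain. The answer comes from joining two tools that [1] uses for separate purposes. If the exponential scaling is applied in logarithmic time, ahead of a randomly chosen instant, then it performs the congelation by itself: every measurable coefficient becomes constant in the mean. The contributions are as follows.

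- One randomized state-feedback controller stabilizes every plant of the form (1) below with bounded parameters and locally bounded coefficients that are invertible almost everywhere (Theorem 1). The coefficients must be functions of time that do not react to the controller. Stability is global and exponential in probability. For the plant of [1], the state bound is deterministic and independent of the sign-changing coefficient.
- Under the same assumptions and persistent disturbances, a variant gives almost sure exponential output tracking, with signals bounded on bounded time intervals (Theorem 2).
- When the bounded parameters may depend on the input, we give a necessary and sufficient condition on the family of possible zero sets for a controller to exist. Randomization is then unavoidable (Theorem 3).

Several ingredients are borrowed. Keeping an error inside a barrier comes from funnel control [14], and cascading such loops without differentiating virtual controls comes from [15]. Scalings that blow up in finite time come from prescribed-time control [16], and the search through a dense set of gains comes from [17]. Random sampling of measurable coefficients is known in numerical analysis [18].

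Section II states the problem, and Section III explains the design on scalar plants. Section IV contains the main results. Section V applies them to the wing-rock model, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\underline x_i=(x_1,\dots,x_i)$. Lebesgue measure is written $\operatorname{meas}$, and probability is written $\mathbb P$. A dot denotes $d/dt$ and a prime denotes $d/ds$. A measurable set $E\subset[0,\infty)$ is *metrically dense* if it meets every subinterval of positive length in a set of positive measure.

## II. Preliminaries

### A. System Description and Assumptions

Consider

$$
\dot x_i=\phi_i^\top(\underline x_i)\,\theta+h_i\,b_i(t)\,x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}=u, \tag{1}
$$

with state $x=\underline x_n$ and $x(t_0)=x_0$. Here $x_i,u\in\mathbb R^p$, $b_i(t)\in\mathbb R^{p\times p}$, $\theta\in\mathbb R^q$, and the $h_i$ are scalars. The regressors $\phi_i$ are locally Lipschitz and satisfy $\phi_i(0)=0$. The state is measured. None of $\phi_i,\theta,h_i,b_i$ is known.

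**Assumption 1.** The functions $\theta=\theta(t,x,u)$ and $h_i=h_i(t,x,u)$ are measurable in $t$. On bounded sets they are Lipschitz in $(x,u)$, uniformly in $t$. For some unknown $H_0\ge1$,
$$|\theta|\le H_0,\qquad H_0^{-1}\le h_i\le H_0 .$$

**Assumption 2.** Each $b_i$ is a measurable, locally bounded function of time alone. There is a known metrically dense set $E$ such that $\det b_i(t)\neq0$ for almost every $t\in E$.

The main case is $E=[0,\infty)$. General sets $E$ are included because they give the exact condition in Theorem 3.

**Remark 1.** The plant of [1, Theorem 2] has $p=1$ and $h_i=b_i=1$ for $i<n$. Its coefficient $b(t)$ corresponds to $h_n=|b(t)|$ and the constant $b_n=\operatorname{sgn}b$. The factor $b_i$ cannot be allowed to depend on the input, since $b=\operatorname{sgn}u$ turns $\dot x=x^2+bu$ into $\dot x=x^2+|u|$.

*Control Objective.* A *controller* consists of a probability space and a causal rule. Given $t_0$, an outcome $\omega$ and a continuous state record on $[t_0,t]$, the rule returns $u(t)$. For a fixed record, $u$ is jointly measurable in $(t,\omega)$. We put $u=\infty$ where the rule is undefined. A controller is *deterministic* if it does not use $\omega$.

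Closed-loop solutions are required to have locally essentially bounded inputs. A controller is *viable* for a plant if, for each $(t_0,x_0)$, the following holds with probability one: a solution exists on $[t_0,\infty)$, and every solution on a shorter interval extends to $[t_0,\infty)$.

Given $\lambda>0$, we seek a viable controller with the following property. For each plant, each $t_0$, and all $R,\varepsilon>0$, there is $N$ such that

$$
\mathbb P\Big\{|x(t)|+|u(t)|\le N|x_0|e^{-\lambda(t-t_0)}\ \text{ for all }t\ge t_0\Big\}\ge1-\varepsilon
\quad\text{whenever }|x_0|\le R. \tag{2}
$$

We call this *global exponential stability in probability*. As in [1], the constant may depend on the plant and on the size of the initial state.

### B. Lebesgue Points and Corresponding Lemmas

Let $b$ be measurable and locally bounded. By Lebesgue's differentiation theorem [19, Theorem 7.7], almost every $\tau>0$ satisfies

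$$
\lim_{\ell\downarrow0}\frac1\ell\int_{\tau-\ell}^{\tau}|b(t)-b(\tau)|\,dt=0 . \tag{3}
$$

We call such a $\tau$ a Lebesgue point of $b$.

**Lemma 1.** Let $T$ be a Lebesgue point of $b$, let $0<D\le T$, and put $\tilde b(s)=b(T-De^{-s})$. Then, with $\beta_\infty=b(T)$,

$$
\lim_{a\to\infty}\int_a^{a+1}|\tilde b(s)-\beta_\infty|\,ds=0 . \tag{4}
$$

*Proof:* Put $\ell=De^{-a}$ and $t=T-De^{-s}$. For $s\in[a,a+1]$ we have $t\in[T-\ell,T]$ and $ds=dt/(T-t)\le e\,dt/\ell$. Now apply (3). ∎

Fix orthogonal $p\times p$ matrices $Q_1,Q_2,\dots$ such that every tail of the sequence is dense in the orthogonal group. For $p=1$, take $Q_k=(-1)^k$.

**Lemma 2.** Let $\beta$ have smallest singular value $\sigma>0$. Then infinitely many $k$ satisfy

$$
\zeta^\top\beta Q_k\zeta\ge\sigma/2\quad\text{for all unit vectors }\zeta . \tag{5}
$$

*Proof:* By polar decomposition, there is an orthogonal $Q$ with $\beta Q=(\beta\beta^\top)^{1/2}\succeq\sigma I$. Inequality (5) holds whenever $|Q_k-Q|\le\sigma/(2|\beta|)$. ∎

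## III. The Basic Design Ideas

This section motivates the design. The proofs in Section IV do not rely on it.

### A. Why a Fixed Search for the Sign Fails

Consider $\dot x=x^2+b(t)u$ with $x(0)=1$. Take any controller given by a locally Lipschitz differential equation and output map on a Euclidean space, as Nussbaum designs are.

Connect it first to $\dot x=x^2+|u|$. The closed-loop solution escapes no later than $t=1$. Along this solution, set $b(t)=1$ where $u(t)\ge0$ and $b(t)=-1$ elsewhere. This is a function of time with $|b|=1$, and it produces the same escape in the original plant. So the actions of such a controller are too predictable.

### B. A Margin That the Input Cannot Exhaust

Consider $\dot z=b(t)\alpha+g$ with $|g|\le G$. We want to keep $z$ below a barrier $r(t)$ that recedes at speed $\dot r\ge G$. Let $v=r-z$ be the margin, and apply $\alpha=-\mathcal N(t)v$. Then $\dot v\ge b\mathcal Nv$, so

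$$
v(t)\ge v(a)\exp\int_a^t b\,\mathcal N .
$$

The margin stays positive whatever the sign of $b$.

The barrier cannot recede forever. The margin must therefore be restored quickly, so that the barrier can be put back. To achieve this, give $\mathcal N$ lobes of alternating sign that accumulate at a deadline $\tau$, with the $k$th lobe having area of order $k!$.

If $\tau$ is a Lebesgue point and $b(\tau)\ne0$, each late lobe outweighs all earlier ones. The integral then takes arbitrarily large positive values before $\tau$. This is the enhanced Nussbaum property of [6], with time as the argument. We do not know where the suitable points are, but a randomly drawn deadline is one of them with probability one.

### C. Scaling as Congelation

Repeating this procedure keeps $z$ bounded. It need not keep the input bounded, because $b$ may become smaller or rougher as time passes.

We therefore draw one more random instant $T$ and work in the logarithmic time of Lemma 1. In that time, $b$ converges in the mean to a nonzero constant, so all late repetitions end within a fixed number of lobes. An exponential scaling as in [1] then turns boundedness into convergence.

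## IV. Main Results

### A. The Control Unit and the Cascade

A *unit* works in a time variable $s\ge0$ and is given a metrically dense set $\tilde E$. It reads a continuous signal $z(s)\in\mathbb R^p$ with $|z(0)|\le1$ and returns $\alpha(s)\in\mathbb R^p$. It runs in consecutive *episodes*, each with an integer *level* $m$. The first episode starts at $s=0$ with $m=1$.

Suppose an episode of level $m$ starts at $s=a$. Using a fresh independent random number, draw a deadline $\tau$ uniformly from

$$
\tilde E\cap\big[a+\tfrac12 8^{-m},\ a+8^{-m}\big]. \tag{6}
$$

Put $\Delta=\tau-a$ and $s_k=\tau-2^{-k}\Delta$. For $k\ge1$, the $k$th *lobe* is $I_k=[s_{k-1},s_k]$, of length $\ell_k=2^{-k}\Delta$. Define the gain $\mathcal N$ and the continuous barrier $r$ by

$$
\mathcal N(s)=\frac{k!}{\ell_k}\sin\!\Big(\pi\frac{s-s_{k-1}}{\ell_k}\Big)Q_k,\qquad r'(s)=mk\quad(s\in I_k),\qquad r(a)=3-2^{1-m}. \tag{7}
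$$

The output is

$$
\alpha=-\chi(v)\,\mathcal N(s)\frac z{|z|},\qquad v=r-|z|,\qquad \chi(v)=\max\{v(1-v),0\}. \tag{8}
$$

Since $r\ge2$, we have $\chi(v)=0$ when $|z|\le1$, and we set $\alpha=0$ there. The episode ends at the first of the following two events, and the next episode starts immediately.

- *Failure:* $v=0$. The next level is $m+1$.
- *Success:* $s=s_k$ for some $k\ge1$, and $v(s_k)\ge\frac12$. The level is unchanged.

Failures and ends of lobes are called *switching instants*.

During an episode the barrier rises by at most
$$m\Delta\sum_{k\ge1}k2^{-k}\le2m8^{-m}\le2^{-m-1}.$$
Hence the next episode starts with $v\ge\frac14$ after a success, and with $v\ge2^{-m-1}$ after a failure. Every episode thus starts with a positive margin, and

$$
|z|\le r<3\quad\text{as long as the unit runs.} \tag{9}
$$

The output vanishes at both ends of each episode, so it is continuous.

The next lemma applies to a unit placed in any causal loop. By this we mean that the evolution up to the start of an episode does not depend on the random number used in that episode.

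**Lemma 3.** Let $0<\bar S\le\infty$. Let $\tilde b$ be a nonrandom measurable function, bounded on $[0,\bar S+1)$ and invertible almost everywhere on $\tilde E$. If $\bar S=\infty$, assume (4) with $\beta_\infty$ invertible. Let $H\ge1$, let $G\ge1$ be an integer, and let $\varepsilon>0$.

There is a constant $C$, depending only on these data and $\tilde E$, such that in any causal loop the following holds outside an event of probability at most $\varepsilon$. Suppose the unit runs on $[0,S)$, where $S\le\bar S$, and $z$ is a solution there of

$$
z'=h\,\tilde b\,\alpha+g,\qquad H^{-1}\le h\le H,\qquad |g|\le G . \tag{10}
$$

Then $|\alpha|\le C$, the function $\alpha$ is $C$-Lipschitz, and every bounded subset of $[0,S)$ contains finitely many switching instants.

If $\tilde b$ is constant, the exceptional event is empty and $C$ depends only on $\tilde b,G,H$.

*Proof:* Let $B$ bound $|\tilde b|$. Steps 1 to 3 concern an arbitrary outcome for which (10) holds.

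*Step 1: The level is bounded.* Put $\zeta=z/|z|$, using any fixed unit vector where $z=0$. Let $w=h\,\zeta^\top\tilde b\,\mathcal N\zeta$. By (7), (8) and (10), on the lobe $I_k$ we have

$$
v'\ge mk-G+w\,\chi(v)\quad\text{a.e.},\qquad \int_{I_k}|w|\,ds\le BH\,k! . \tag{11}
$$

Note that $0\le\chi(v)\le v$. An episode of level $G$ therefore satisfies $v'\ge-|w|v$ and cannot fail. So every episode has $m\le G$, and

$$
\ell_k\ge2^{-k-1-3G}. \tag{12}
$$

*Step 2: A lobe that ends the episode.* Call $k\ge G+2$ *decisive* for an episode if there is a matrix $\beta$, with smallest singular value $\sigma>0$, that satisfies (5) and

$$
\frac{\sigma\,k!}{8H}\ge BH\,(k-1)!+(k+3G)\ln2, \tag{13}
$$

$$
\frac1{\ell_k}\int_{I_k}|\tilde b-\beta|\,ds\le\frac{\sigma}{8H^2}. \tag{14}
$$

We claim that an episode cannot continue beyond a decisive lobe. Suppose it reaches $s_k$. On $I_{k-1}$, (11) gives $v'\ge1-|w|v$, and $v\ge0$. Variation of constants and (12) yield

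$$
v(s_{k-1})\ge\ell_{k-1}\,e^{-BH(k-1)!}\ge v_*:=2^{-k-3G}e^{-BH(k-1)!}.
$$

On $I_k$, write $\tilde b=\beta+(\tilde b-\beta)$. The sine in (7) lies in $[0,1]$ and has mean $2/\pi$. Hence (5), (14) and (13) give

$$
\int_{I_k}w\,ds\ge k!\Big(\frac2\pi\cdot\frac{\sigma}{2H}-H\cdot\frac{\sigma}{8H^2}\Big)\ge\frac{\sigma\,k!}{8H}\ge-\ln v_* .
$$

Let $y$ solve $y'=w\chi(y)$ with $y(s_{k-1})=v_*\in(0,1)$. Then $y$ stays in $(0,1)$, and

$$
\ln\frac{y(s_k)}{1-y(s_k)}=\ln\frac{v_*}{1-v_*}+\int_{I_k}w\,ds\ge0 .
$$

Since $v'\ge w\chi(v)$ on $I_k$ and $\chi$ is Lipschitz, comparison gives $v(s_k)\ge y(s_k)\ge\frac12$. The episode ends with a success, as claimed.

For a fixed invertible $\beta$, inequality (13) holds for all large $k$. By Lemma 2, arbitrarily large $k$ therefore satisfy both (5) and (13).

*Step 3: Late episodes.* Suppose $\bar S=\infty$. Fix $k_\infty\ge G+2$ satisfying (5) and (13) for $\beta=\beta_\infty$. An episode starting at $a$ lies in $[a,a+1]$. By (4) and (12), there is a nonrandom $S_0$ such that (14) holds for $k=k_\infty$ whenever $a\ge S_0$. Thus $k_\infty$ is decisive for all such episodes, whatever their deadlines.

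If $\tilde b$ is constant, this argument applies with $S_0=0$, for finite or infinite $\bar S$. In the remaining case, where $\bar S<\infty$, put $S_0=\bar S$ and $k_\infty=1$.

At most $G-1$ episodes fail, and each successful episode lasts at least $\ell_1\ge8^{-G}/4$. So at most $J=G+\lceil4\cdot8^GS_0\rceil$ episodes start before $S_0$.

*Step 4: Early episodes.* Almost every $\tau\in\tilde E\cap(0,S_0+1)$ is a Lebesgue point of $\tilde b$ at which $\beta=\tilde b(\tau)$ is invertible. For such a $\tau$, let $k(\tau)$ be the least $k\ge G+2$ that satisfies (5), (13) and

$$
\frac2\ell\int_{\tau-\ell}^{\tau}|\tilde b-\beta|\,ds\le\frac\sigma{8H^2}\qquad\text{for all }0<\ell\le\min\{\tau,2^{1-k}\}.
$$

This number is finite by (3). Put $k(\tau)=\infty$ at all other points. The function $k(\cdot)$ is measurable and nonrandom. Taking $\ell=2\ell_k$ shows that $k(\tau)$, when finite, is decisive for every episode with deadline $\tau$.

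The measure of the set (6) is positive and continuous in $a$. It therefore has a lower bound $\kappa>0$ over $a\in[0,S_0]$ and $m\le G$. Choose $K\ge k_\infty$ so large that

$$
\operatorname{meas}\{\tau\in\tilde E\cap(0,S_0+1):k(\tau)>K\}\le\varepsilon\kappa/J .
$$

The exceptional event is that one of the first $J$ episodes starts before $S_0$, has level at most $G$, and draws a deadline with $k(\tau)>K$. Whether the $j$th episode occurs, when it starts and what level it has do not depend on its own random number. Conditionally on all other random numbers, the deadline of such an episode has density at most $1/\kappa$ and lies in $\tilde E\cap(0,S_0+1)$. A union bound shows that the exceptional event has probability at most $\varepsilon$. If $\tilde b$ is constant, then $S_0=0$, the event is empty, and we take $K=k_\infty$.

*Step 5: The bounds.* Outside the exceptional event, and under (10), no episode continues beyond lobe $K$. By (7) and (12), the quantities $|\mathcal N|$, $|\mathcal N'|$ and $r'$ are then bounded in terms of $K$ and $G$. Equation (8) bounds $|\alpha|$, and (10) bounds $|z'|$.

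The map $(r,z)\mapsto\chi(r-|z|)z/|z|$ is Lipschitz on $\{r\ge2\}$. Hence $\alpha$ has a common Lipschitz constant on all episodes, and it is continuous across them. Finally, a bounded interval meets finitely many episodes, and each has at most $K$ lobes. ∎

Now consider a system

$$
\xi_i'=\tilde h_i\,\tilde b_i(s)\,\xi_{i+1}+F_i,\qquad |\xi_i(0)|\le1,\qquad i=1,\dots,n, \tag{15}
$$

with input $\xi_{n+1}$. Let $\tilde h_i$ and $F_i$ be functions of $(s,\xi_1,\dots,\xi_{n+1})$ with the regularity stated in Assumption 1. Suppose that, for $s<\bar S$,

$$
H^{-1}\le\tilde h_i\le H,\qquad |F_i|\le\Phi(|\underline\xi_i|), \tag{16}
$$

where $\Phi$ is nondecreasing. We connect $n$ units that use independent random numbers. Unit $i$ reads $z_i$ and returns $\alpha_i$, where

$$
z_i=\xi_i-\alpha_{i-1},\qquad \alpha_0=0,\qquad \xi_{n+1}=\alpha_n . \tag{17}
$$

Since $\alpha_i(0)=0$, every unit starts with $|z_i(0)|\le1$.

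**Lemma 4.** Let every $\tilde b_i$ satisfy the hypotheses of Lemma 3, and let $\varepsilon>0$. There is a constant $C$, depending only on the $\tilde b_i$ and on $\tilde E,\bar S,H,\Phi,\varepsilon$, with the following property. With probability at least $1-\varepsilon$, the loop (15), (17) has a unique solution on $[0,\bar S)$, and

$$
|\xi_i|\le C\quad(1\le i\le n+1),\qquad \xi_{n+1}\text{ is }C\text{-Lipschitz}.
$$

If $\tilde b_1,\dots,\tilde b_{n-1}$ are constant, then for every outcome $|\underline\xi_n|$ is bounded on the interval of existence by a number depending only on these constants, $H$ and $\Phi$.

*Proof:* Between switching instants the loop is a Carathéodory equation, locally Lipschitz in the state. After each switching instant all margins are positive. So there is a unique solution on a maximal interval $[0,S)$, $S\le\bar S$, with finitely many switching instants on compact subintervals. If $S<\bar S$, then either the state is unbounded on $[0,S)$ or switching instants accumulate at $S$.

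By (9), $|z_i|<3$ on $[0,S)$ for every $i$ and every outcome. With $z_{n+1}=0$,

$$
z_i'=\tilde h_i\tilde b_i\alpha_i+g_i,\qquad g_i=\tilde h_i\tilde b_iz_{i+1}+F_i-\alpha_{i-1}' .
$$

Let $B_i$ bound $|\tilde b_i|$ and put $C_0=0$. Recursively, choose an integer

$$
G_i\ge1+3HB_i+\Phi\Big(\sum_{j=1}^i(3+C_{j-1})\Big)+C_{i-1},
$$

and let $C_i$ be the constant of Lemma 3 for $\tilde b_i$, $G_i$ and $\varepsilon/n$. All these numbers are nonrandom.

Discard the $n$ exceptional events. Suppose that, for every $j<i$, the function $\alpha_j$ is bounded by $C_j$ and is $C_j$-Lipschitz. Then $|\xi_j|\le3+C_{j-1}$ for $j\le i$, so $|g_i|\le G_i$. Lemma 3 now gives the same two bounds for $\alpha_i$, with the constant $C_i$.

By induction the bounds hold for all $i$, and no unit accumulates switching instants. Hence $S=\bar S$. The last assertion follows because the bound on $\underline\xi_n$ uses only $C_1,\dots,C_{n-1}$. ∎

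### B. Stabilization without a Fixed Control Direction

The controller for (1) is as follows. If $x_0=0$, put $u=0$. Otherwise let $c=|x_0|$ and draw $T$ uniformly from
$$E\cap\big[t_0+\tfrac1{2\lambda},\ t_0+\tfrac1\lambda\big].$$
With $D=T-t_0$, define for $t_0\le t<T$

$$
\mu=e^s=\frac D{T-t},\qquad \xi_i=\frac{\mu^{\,n+2-i}}c\,x_i\quad(1\le i\le n+1). \tag{18}
$$

Run the cascade (17) in the time $s$, with $\tilde E=\{s\ge0:T-De^{-s}\in E\}$. That is, apply

$$
u=c\,\alpha_n/\mu\quad(t<T),\qquad u=0\quad(t\ge T). \tag{19}
$$

The design uses only $n$, $p$, $\lambda$ and $E$.

**Theorem 1.** Let the plant (1) satisfy Assumptions 1 and 2. Under the controller (17)–(19), the following hold for every $t_0\ge0$.

1. For each $x_0$, with probability one, there is a unique solution on $[t_0,\infty)$. The state is bounded, the input is bounded and Lipschitz, and both vanish for $t\ge t_0+1/\lambda$. Moreover, $|x_1(t)|\le3|x_0|e^{-\lambda(t-t_0)}$.
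2. The origin is globally exponentially stable in probability, in the sense of (2).
3. Suppose $b_1,\dots,b_{n-1}$ are constant. For each $R>0$ there is a nonrandom $N_0$ such that, whenever $|x_0|\le R$, with probability one,
$$|x(t)|\le N_0|x_0|e^{-\lambda(t-t_0)}\quad\text{for all }t\ge t_0.$$
The number $N_0$ depends only on $R,\lambda,H_0$, the regressors and $b_1,\dots,b_{n-1}$. It is independent of $b_n$ and $t_0$.

*Proof:* The case $x_0=0$ is immediate, so let $0<c\le R$. Since $dt/ds=D/\mu$, the variables (18) satisfy (15) with

$$
\tilde h_i=Dh_i,\qquad \tilde b_i(s)=b_i(T-De^{-s}),\qquad F_i=(n+2-i)\xi_i+\frac{D\mu^{\,n+1-i}}c\,\phi_i^\top\theta .
$$

Choose a nondecreasing function $L$ such that $|\phi_i(\underline x_i)|\le L(|\underline x_i|)\,|\underline x_i|$ for all $i$. Because $\mu\ge1$, (18) gives $|\underline x_i|\le c\,\mu^{-(n+2-i)}|\underline\xi_i|$. Hence (16) holds with $\bar S=\infty$ and

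$$
H=H_0\max\{1/\lambda,\,2\lambda\},\qquad \Phi(\rho)=\big(n+1+H_0L(R\rho)/\lambda\big)\rho . \tag{20}
$$

These do not depend on $T$, $t_0$ or $x_0$.

The law of $T$ is absolutely continuous and carried by $E$. With probability one, $T$ is therefore a Lebesgue point of every $b_i$, and every $b_i(T)$ is invertible. Condition on such a value of $T$.

The time change is a diffeomorphism. So $\tilde E$ is metrically dense, and each $\tilde b_i$ is bounded and invertible almost everywhere on $\tilde E$. By Lemma 1, each $\tilde b_i$ satisfies (4) with an invertible limit.

Apply Lemma 4 with $\varepsilon/2$. It gives a constant $C(T)$, independent of $x_0$. Choosing the least admissible integers in its construction makes $C(T)$ measurable in $T$. With conditional probability at least $1-\varepsilon/2$, the solution exists on $[t_0,T)$ and

$$
|x_i(t)|\le\frac{C(T)\,c}{\mu}\quad(1\le i\le n+1),\qquad \frac1\mu=1-\frac{t-t_0}D\le e^{-\lambda(t-t_0)} . \tag{21}
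$$

On this event $x$ and $u$ tend to zero as $t\uparrow T$. The derivative $\dot u=c(\alpha_n'-\alpha_n)/D$ is bounded. Since $\phi_i(0)=0$, the solution continues uniquely as $x=0$.

Choose $\bar C$ with $\mathbb P\{C(T)>\bar C\}\le\varepsilon/2$. Then (2) holds with $N=(n+1)\bar C$, which proves part 2.

Since $\varepsilon$ is arbitrary, the qualitative assertions of part 1 hold with probability one. The bound on $x_1$ follows from $|\xi_1|=|z_1|<3$. Part 3 follows from (18), (20) and the last assertion of Lemma 4. ∎

**Remark 2.** The authors of [1] ask how the peaking caused by a Nussbaum gain can be reduced. Part 3 answers this for the state of their plant: one bound holds however small, large or irregular $b_n$ is. No such bound is possible for the input, because a smaller coefficient requires a larger input.

Theorem 1 uses the fact that the state rests at the origin once it gets there. The next result shows that the cascade also works indefinitely when disturbances prevent rest.

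**Theorem 2.** Let Assumptions 1 and 2 hold. Add an unknown, measurable, locally bounded disturbance $d_i(t)$ to the $i$th equation of (1), and let $y_d$ be a locally Lipschitz reference. Put $s=t-t_0$, $\mu=e^{\lambda s}$ and $c=1+|x_0|+|y_d(t_0)|$. Apply the cascade (17) with $\tilde E=\{s\ge0:t_0+s\in E\}$ and

$$
\xi_1=\mu(x_1-y_d)/c,\qquad \xi_i=\mu x_i/c\quad(2\le i\le n+1).
$$

Then, with probability one, the solution exists for all $t\ge t_0$, the input is locally Lipschitz, and

$$
|x_1(t)-y_d(t)|<3c\,e^{-\lambda(t-t_0)} .
$$

*Proof:* The scaled variables satisfy (15) with $\tilde h_i=h_i$, $\tilde b_i(s)=b_i(t_0+s)$ and
$$F_i=\lambda\xi_i+\mu(\phi_i^\top\theta+d_i)/c,$$
with the additional term $-\mu\dot y_d/c$ when $i=1$. For each finite $\bar S$, condition (16) holds with some $\Phi$. Apply Lemma 4, let $\varepsilon\to0$, and intersect the resulting events over $\bar S=1,2,\dots$. The error bound is (9). ∎

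Theorem 2 does not assert that the signals are bounded on $[t_0,\infty)$. That would be impossible for $\dot x=1+e^{-t}u$ with $y_d=0$.

### C. What Must Be Known about the Control Gain

Let $\mathcal Z$ be a nonempty family of measurable subsets of $[0,\infty)$. It describes what the designer knows about the times at which control may be lost. A measurable, locally bounded coefficient $b$ is *of type $\mathcal Z$* if the set $\{t:\det b(t)=0\}$ differs from some member of $\mathcal Z$ by a null set.

**Theorem 3.** For every $\delta>0$, the following statements are equivalent.

(a) There is a metrically dense set $E$ such that $\operatorname{meas}(E\cap Z)=0$ for every $Z\in\mathcal Z$.

(b) For all $n,p,\lambda$, a single controller has properties 1 and 2 of Theorem 1 for every plant (1) that satisfies Assumption 1 and has coefficients of type $\mathcal Z$.

(c) A single controller is viable for all scalar plants

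$$
\dot x=\theta(t,x,u)\,x^2+b(t)\,u \tag{22}
$$

in which $\theta$ satisfies Assumption 1, $|\theta-1|\le\delta$, $0\le b\le1$, and $b$ is of type $\mathcal Z$.

No deterministic controller satisfies (c), whatever the family $\mathcal Z$.

*Proof:* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

*Step 1: Every controller has a deadline.* Fix $0\le t_0<t_1<t_0+1$. The function $\bar x(t)=1/(t_1-t)$ exceeds $1$ and solves $\dot x=x^2$ on $[t_0,t_1)$. Let $\bar u(t,\omega)$ be the response of the controller to the record $\bar x$. Define

$$
\tau=\sup\{t\in[t_0,t_1):\bar u\text{ is essentially bounded on }[t_0,t]\}\in[t_0,t_1].
$$

For $j\ge1$, let $U_j$ be the essential supremum of $|\bar u|$ on $[t_0,\tau-1/j]$, with $U_j=0$ if $\tau-1/j\le t_0$. Then $\tau$ and the $U_j$ are finite random variables. They do not depend on the plant.

*Step 2: The deadline avoids every possible zero set.* Let $Z\in\mathcal Z$, and let $A$ be a compact set with $\operatorname{meas}(A\setminus Z)=0$. We claim that

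$$
\mathbb P\{\tau\in A\}=0 . \tag{23}
$$

Suppose not. Choose increasing numbers $M_j>0$ such that $\sum_j\mathbb P\{U_j>M_j\}<\mathbb P\{\tau\in A\}$. Then the event

$$
\Omega_0=\{\tau\in A,\ U_j\le M_j\text{ for all }j\}
$$

has positive probability.

Choose a continuous function $\gamma:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and satisfies $\gamma(\rho)\le\delta/M_{\lceil1/\rho\rceil}$ for $\rho>0$. Let $\operatorname{sat}_\delta$ be the projection onto $[-\delta,\delta]$, and define

$$
b(t)=\begin{cases}0,&t\in Z,\\ \gamma(\operatorname{dist}(t,A)),&t\notin Z,\end{cases}
\qquad
\theta(t,x,u)=1-\frac{\operatorname{sat}_\delta(b(t)u)}{\max\{1,x^2\}} .
$$

The zero set of $b$ is $Z\cup A$, so this plant belongs to the class in (c). It reduces to $\dot x=x^2$ whenever $x\ge1$ and $|bu|\le\delta$.

Take $\omega\in\Omega_0$. For $t\in[t_0,\tau)\setminus A$, put $j=\lceil1/\operatorname{dist}(t,A)\rceil$. Since $\tau\in A$, we have $t\le\tau-1/j$. Also $b(t)\le\delta/M_j$. As $b=0$ on $A$, it follows that $|b\bar u|\le\delta$ almost everywhere on $[t_0,\tau)$. Thus $(\bar x,\bar u)$ is a closed-loop solution on that interval.

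By viability, for almost every $\omega\in\Omega_0$ this solution extends to a solution $(x,u)$ on $[t_0,\infty)$. If $\tau=t_0$, take any global solution from $\bar x(t_0)$. Since $\bar x$ escapes at $t_1$, we must have $\tau<t_1$.

The input $u$ is essentially bounded near $\tau$, and $b(t)\to0$ as $t\to\tau$. So $|bu|\le\delta$ almost everywhere and $x>1$ on some interval $[\tau,\tau+\eta]$ with $0<\eta<t_1-\tau$. Therefore $x=\bar x$ on $[t_0,\tau+\eta]$. By causality, $\bar u=u$ there, so $\bar u$ is essentially bounded beyond $\tau$. This contradicts the definition of $\tau$ and proves (23).

*Step 3: Construction of $E$.* Apply (23) to compact null sets. By inner regularity, the law of $\tau$ is absolutely continuous. In particular $\tau$ is not constant, so the controller is not deterministic.

Let $E_{t_0,t_1}\subset[t_0,t_1]$ be the set on which the density of $\tau$ is positive. It has positive measure. If it met some $Z\in\mathcal Z$ in positive measure, a compact subset of the intersection would violate (23). The union of the sets $E_{t_0,t_1}$ over all rational pairs with $0\le t_0<t_1<t_0+1$ therefore satisfies (a). ∎

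**Corollary 1.** Suppose $\mathcal Z$ is shift invariant: if $Z\in\mathcal Z$, then $(Z+a)\cap[0,\infty)\in\mathcal Z$ for every $a\in\mathbb R$. Then (a)–(c) hold if and only if every member of $\mathcal Z$ has measure zero.

*Proof:* If all members are null, take $E=[0,\infty)$. Conversely, Tonelli's theorem gives
$$\int_{\mathbb R}\operatorname{meas}\big(E\cap(Z+a)\big)\,da=\operatorname{meas}(E)\operatorname{meas}(Z).$$
Under (a), the left side is zero and $\operatorname{meas}(E)>0$. ∎

**Remark 3.** Statement (c) concerns a scalar plant with a known sign, a known nominal parameter and an arbitrarily small known radius. It asks only that solutions exist. Theorem 3 says that any knowledge of the zero set that suffices for this task also suffices to stabilize all plants (1), with unknown signs in every channel.

The necessity proof lets $\theta$ depend on $u$, in order to hide small values of $bu$. We do not claim necessity when $\theta$ is restricted to depend on time alone.

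## V. Example

The wing-rock model used in [1] is

$$
\dot x_1=x_2,\qquad \dot x_2=\theta_1(t)x_1+\theta_2(t)x_2+b(t)u ,
$$

with bounded $\theta_1,\theta_2$. In [1], $b(t)$ stays in $[-2.2,-1.8]$. Our controller consists of two units, connected by

$$
z_1=\mu^3x_1/c,\qquad z_2=\mu^2x_2/c-\alpha_1,\qquad u=c\,\alpha_2/\mu .
$$

With $E=[0,\infty)$, Theorem 1 covers each of the following coefficients without retuning:

- $b(t)=\sin t$, which reverses periodically;
- $b(t)=e^{-t^2}\sin(e^t)$, which reverses ever faster and is not persistently exciting;
- $b(t)=1$ on a measurable set $W$ and $b(t)=-1$ elsewhere, where $W$ and its complement are both metrically dense, so that no interval has a control direction.

The regressor is linear, so $\Phi$ in (20) does not depend on $R$. Part 3 of Theorem 1 thus gives $|x(t)|\le N_0|x_0|e^{-\lambda(t-t_0)}$ with probability one. The same $N_0$ serves for all initial conditions and all three coefficients. These statements follow from the theorem; no numerical experiment is reported.

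## VI. Conclusion

Global exponential stabilization of parameter-varying strict-feedback systems, in probability, does not require a control direction. With exact state measurement and bounded parameters, it is enough that the coefficients be locally bounded functions of time that are invertible almost everywhere. When the parameters may depend on the input, Theorem 3 identifies exactly what must be known about the zero sets, and shows that the controller has to be randomized.

Like the design in [1], ours uses an unbounded scaling, and we claim no robustness to measurement noise or input delay. It remains open which additional conditions on the coefficients permit such robustness, and how the constant $N$ in (2) grows with their roughness.
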